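# Estimating the Joint Probability of a Safety Violation under Stealthy Attacks on Linear Gaussian Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** To rank the vulnerabilities of a control system, one needs to know how likely a stealthy attack is to break a safety limit. For linear Gaussian systems under a Kullback–Leibler stealthiness constraint, Milošević, Sandberg, and Johansson computed the worst-case probability that one critical state is unsafe at one time. With $m$ state–time pairs, this determines the probability that *some* pair is unsafe only up to a factor $m$. We approximate this joint probability to any relative accuracy, for the same systems and the same open-loop attack strategies. For fixed accuracy and fixed dimension of the reference signal, $m^{O(\log^2 m)}$ convex problems suffice, whatever the noise covariance and however rare the violation. If the attack raises the probability by a factor of at least $m^c$, with $c>0$ fixed, then $m^{O(\log m)}$ problems suffice. Under the randomized Exponential Time Hypothesis, no algorithm can lower this last exponent to $(\log m)^{1-\kappa}$ for any $\kappa>0$. For the expected infinity norm of the critical states, polynomially many convex problems give any fixed relative accuracy, again for fixed reference dimension.

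## I. Introduction

Control systems keep pressures, temperatures, and power flows within safety limits. An attacker who corrupts their sensors or actuators can break these limits without raising an alarm. An operator can rarely protect every channel, so the vulnerabilities have to be ranked by the harm they allow. This leads to the impact estimation problem, in which a measure of harm is maximized over all stealthy attacks.

Many such measures have been studied, and [3] gives a recent review. One line of work bounds the set of states that an attacker can reach [4]. Another computes the largest infinity norm of the critical states in a noiseless model [5]. For stochastic models, the trade-off between detectability and performance is studied in [6], [7], and a joint chance constraint on alarms is treated in [8].

The work closest to ours is that of Milošević, Sandberg, and Johansson [1], [2]. Their framework covers denial of service (DoS), rerouting, sign alternation, replay, bias injection, and false data injection (FDI) attacks. Their first metric, $I_1$, is the largest of $m$ marginal violation probabilities, one for each critical state and time. Their main theorem computes its worst-case value from $m$ convex problems. For their second metric, the expected infinity norm $I_2$, they give bounds.

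Two questions remain. Firstly, a plant is unsafe as soon as any limit is broken at any time. The probability $J$ of this event lies between $I_1$ and $mI_1$, and the difference matters. In Section VI, every attack found by the algorithm of [1] has $J\le0.01$, while another stealthy attack has $J\ge0.99$. Secondly, the bounds on $I_2$ cannot be refined to a prescribed accuracy. The obstacle is the same in both cases: one must maximize a convex function over a convex set of large dimension, and the problem does not split into scalar ones.

We make three contributions. In the counts below, the accuracy and the dimension of the reference are fixed. As in [1], we treat convex problems as solved exactly.

1. We approximate the worst-case value of $J$ to any relative accuracy with $m^{O(\log^2m)}$ convex problems, under the assumptions of [1]. The count drops to $m^{O(\log m)}$ if the attack multiplies the baseline probability by a fixed positive power of $m$ (Theorem 1 and Corollary 1). On a single state–time pair the algorithm is exact, which recovers [1, Theorem 1].
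2. We approximate the worst-case value of $I_2$ to any relative accuracy with $m^{O(1)}$ convex problems (Theorem 2).
3. Under the randomized Exponential Time Hypothesis, we show that distinguishing a worst-case $J$ of at least $0.99$ from one of at most $0.01$ is impossible in time $m^{(\log m)^{1-\kappa}}$. This holds even if the attack multiplies the baseline probability by $m$ (Theorem 3). In that regime our exponent is therefore nearly optimal.

To our knowledge, these are the first approximation schemes for either problem. The proofs use several known ideas. These are Nazarov's argument for the Gaussian surface area of a polytope [9], [10], Maurey's sampling argument [11], whose use in enumeration algorithms appears in [12], [13], and a standard application of Helly's theorem [14]. The lower bound borrows from birthday repetition [15] the idea of testing about $\sqrt n$ clauses at once. The main new step is Proposition 2. It shows that a nearly worst attack is a superposition of polylogarithmically many single-state attack directions, with no dependence on the noise level or on conditioning.

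Sections II and III give the model and the problems. Section IV contains the main results, and Section V specializes them to the attack strategies. Section VI gives an example, and Section VII concludes.

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $T(i,:)$ for row $i$ of a matrix, and $x_{0:N}$ for the stacked vector of $x(0),\dots,x(N)$. The standard normal density is $\varphi$, its upper tail is $\Psi$, and $\lambda=\varphi/\Psi=-(\ln\Psi)'$. We use the standard facts that $\lambda$ is increasing and that, for $t\ge0$,
$$t\le\lambda(t)\le t+1,\qquad \Psi(t)\le e^{-t^2/2}.$$

## II. Model Setup

We use the model of [1]. The plant, estimator, controller, and residual are
$$\begin{aligned}
x(k+1)&=Ax(k)+B\tilde u(k)+v(k),\qquad y(k)=Cx(k)+w(k),\\
\hat x(k+1)&=(A-KC)\hat x(k)+Bu(k)+K\tilde y(k),\\
u(k)&=-L_{\hat x}\hat x(k)+L_{y_r}y_r,\\
\tilde r(k)&=\Sigma_r^{-1/2}\big(\tilde y(k)-C\hat x(k)\big).
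\end{aligned}$$
The noises $v$ and $w$ are independent, white, zero-mean Gaussian, with covariances $\Sigma_v,\Sigma_w\succ0$. The plant is controllable and observable. The matrix $K$ is the steady-state Kalman gain, and $\Sigma_r$ is the innovation covariance. Without attacks, the residual is standard white Gaussian noise, denoted by $r$.

**Assumption 1.** The reference $y_r\in\mathbb R^{n_{y_r}}$ is constant. The unattacked loop is stable, and it is stationary when the attack begins at $k=0$.

The attacked signals are
$$\tilde y(k)=\Lambda_yy(k)+\Gamma_ya_y(k)+\Gamma_ya_s(k),\qquad \tilde u(k)=\Lambda_uu(k)+\Gamma_ua_u(k).$$
The strategy fixes the matrices $\Lambda_y,\Lambda_u,\Gamma_y,\Gamma_u$. It also fixes the replayed signal $a_s$ as a linear function of $y_r$ and of states and noises before time $0$. The attacker chooses the deterministic signal $a(k)=(a_u(k),a_y(k))\in\mathbb R^{n_a}$, subject to a constraint $F_aa_{0:N}=0$ given by the strategy.

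## III. Problem Formulation

### A. Decision Variables and Constraints

The decision variable is $d=(a_{0:N},y_r)$. The feasible set $\mathcal C$ is defined by
$$\|Q_{y_r}y_r\|_\infty\le1,\qquad F_aa_{0:N}=0,\qquad \mathcal D(\tilde r_{0:N}\|r_{0:N})\le(N+1)\epsilon,$$
where $Q_{y_r}$ is invertible and $\mathcal D$ is the Kullback–Leibler divergence. The critical states are $z(k)=Q_zx(k)\in\mathbb R^{n_z}$, where $Q_z$ has full row rank. An entry is unsafe if its absolute value is at least $1$.

**Lemma 1** ([1, Lemmas 2 and 3]). *We have $z_{1:N}\sim\mathcal N(T_Zd,\Sigma_Z)$ and $\tilde r_{0:N}\sim\mathcal N(T_Rd,\Sigma_R)$. The four matrices do not depend on $d$, and $\Sigma_Z\succ0$. If $\Sigma_R\succ0$, the divergence constraint is equivalent to $\|T_Rd\|^2\le\epsilon'$, where*
$$\epsilon'=(N+1)(2\epsilon+n_y)-\operatorname{tr}\Sigma_R+\ln\det\Sigma_R$$
*and $n_y$ is the number of sensors.*

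**Assumption 2.** We have $\Sigma_R\succ0$ and $\epsilon'\ge0$. Moreover, $y_r=0$, $F_aa_{0:N}=0$, and $T_Rd=0$ together imply $T_Zd=0$.

This excludes only the degenerate cases set aside in [1], where no attack is stealthy or the mean of a critical state is unbounded. Assumptions 1 and 2 are in force throughout.

### B. Impact Metrics

Let $z\in\mathbb R^m$ be any subvector of $z_{1:N}$. The main case is $z=z_{1:N}$, with $m=n_zN$. Define
$$I_1(d)=\max_i\mathbb P(|z_i|\ge1),\qquad J(d)=\mathbb P(\|z\|_\infty\ge1),\qquad I_2(d)=\mathbb E\|z\|_\infty .$$
Their maxima over $\mathcal C$ are denoted by $I_1^*$, $J^*$, and $I_2^*$.

### C. The Problems

**Problem 1.** Compute $J^*$ to a prescribed relative accuracy, together with a feasible attack that attains the computed value.

**Problem 2.** Do the same for $I_2^*$.

We ask for relative accuracy because the probabilities that arise in safety analysis are often very small.

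## IV. Main Results

### A. Preliminaries

The lemmas of this section are proved in the Appendix. The first one changes coordinates.

**Lemma 2.** *One can compute matrices $H,T_y,T_\alpha$ and a linear map from*
$$\mathcal X=\{\xi=(y_r,\alpha)\in\mathbb R^{n_{y_r}}\times\mathbb R^{n_\alpha}:\ \|Q_{y_r}y_r\|_\infty\le1,\ \|Hy_r\|^2+\|\alpha\|^2\le\epsilon'\}$$
*into $\mathcal C$ under which $z$ has mean $\mu(\xi)=T_yy_r+T_\alpha\alpha$. Every mean attained on $\mathcal C$ is attained on $\mathcal X$, and $n_\alpha\le\dim\operatorname{null}(F_a)$. For a given $y_r$, the choice $\alpha=0$ minimizes the divergence. For FDI and bias injection, $H=0$ and $\alpha=0$ means that there is no attack.*

From now on, the metrics are functions on the compact, convex, symmetric set $\mathcal X$. The *baseline probability* is
$$J_0=\max\{J(y_r,0):(y_r,0)\in\mathcal X\}.$$
For FDI, this is the violation probability of the unattacked loop at the worst reference.

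Let $\sigma_i^2$ be the variance of $z_i$. We index the $2m$ limits by $j=(i,\pm)$ and put
$$\zeta_j=\pm\frac{z_i-\mu_i}{\sigma_i},\qquad \theta_j(\xi)=\frac{1\mp\mu_i(\xi)}{\sigma_i},\qquad P(\theta)=\mathbb P(\zeta_j\ge\theta_j\text{ for some }j).$$
The law of $\zeta$ does not depend on $\xi$, and $J(\xi)=P(\theta(\xi))$. The vector $\theta(\xi)$ always lies in
$$\Theta=\{\theta:\theta_{(i,+)}+\theta_{(i,-)}>0\text{ for all }i\}.$$
The next lemma is a form of Nazarov's argument [9], [10] suited to relative errors.

**Lemma 3.** *The function $P$ is continuously differentiable on $\Theta$. At $\theta\in\Theta$, we have $\partial P/\partial\theta_j=-\pi_j\varphi(\theta_j)$ with $\pi_j\in[0,1]$. For every $\theta'\in\mathbb R^{2m}$:*

*(i) $\sum_j\pi_j\Psi(\max\{\theta_j,\theta_j'\})\le P(\theta')$.*

*(ii) If $t\ge0$ and $\Psi(\theta'_j)\ge e^{-t}\Psi(\theta_j)$ for all $j$, then $P(\theta')\ge e^{-t}P(\theta)$.*

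Fix an accuracy $\eta\in(0,1)$ and put $L=2\ln(128m/\eta)$. Since $Le^{-L/2}\le1$,
$$16mLe^{-L}\le\eta/8.\tag{1}$$

**Lemma 4.** *Let $\beta\ge-\sqrt{2L}$, $U=\sqrt{\max\{\beta,0\}^2+2L}$, and $R=U-\beta$. Then:*

*(i) $\Psi(U)\le e^{-L}\Psi(\beta)$.*

*(ii) $\Psi(t+sR)\ge e^{-16sL}\Psi(t)$ for $t\le U$ and $s\in[0,1]$.*

*(iii) $\varphi(t)(t-\beta)\le8L\,\Psi(\min\{t,U\})$ for $t\ge\beta$.*

For $j=(i,\pm)$, let $e_j=\pm T_\alpha(i,:)^T/\|T_\alpha(i,:)\|$, with $e_j=0$ if the row vanishes. This is the best direction for attacking limit $j$ alone. For an integer $\ell\ge1$, called the *level*, define
$$\mathcal E_\ell=\{e_{j_1}+\dots+e_{j_\ell}\},\qquad \mathcal X_e=\{(y_r,\alpha)\in\mathcal X:\alpha\in\operatorname{span}(e)\}.$$
Indices may repeat, and $|\mathcal E_\ell|\le(2m)^\ell$. Each *slice* $\mathcal X_e$ has dimension at most $n_{y_r}+1$.

The last two lemmas are the arguments of Maurey and Helly in the form we need.

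**Lemma 5.** *Let $g=\sum_j\omega_je_j\ne0$ with $\omega_j\ge0$. Put $\rho=\sum_j\omega_j$, $\gamma=\|g\|$, and $\alpha=g/\gamma$. For some $e\in\mathcal E_\ell$, the orthogonal projection $\hat\alpha$ of $\alpha$ onto $\operatorname{span}(e)$ satisfies*
$$g^T(\alpha-\hat\alpha)\le\min\Big\{\gamma,\ \frac{\rho^2-\gamma^2}{\ell\gamma}\Big\}.$$

**Lemma 6.** *Let $\mathcal K$ be a compact convex subset of a subspace of dimension at most $p$. Suppose that a finite family of affine inequalities has a solution in $\mathcal K$. Then its minimum-norm solution in $\mathcal K$ is also the minimum-norm solution in $\mathcal K$ of a subfamily of at most $p$ inequalities.*

### B. Solving Problem 1

We first solve the problem in small dimension. We then show that one of the slices contains a nearly worst attack.

Let $\mathcal K$ be the intersection of $\mathcal X$ with a subspace of dimension at most $p$, where $p\ge1$. We build a list $\mathrm{Cand}(\mathcal K)$ in two steps.

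1. For each $j$, store a minimizer of $\theta_j$ over $\mathcal K$. Let $\beta$ be the smallest of the $2m$ minima. Stop if $\beta<-\sqrt{2L}$.
2. Take $R$ from Lemma 4 and let $q=\lceil32L/\eta\rceil$. Consider the $2mq$ inequalities $\theta_j(\xi)\le\beta+tR/q$, $t=1,\dots,q$. For each family of at most $p$ of them that is solvable in $\mathcal K$, store its minimum-norm solution in $\mathcal K$.

**Proposition 1.** *Building $\mathrm{Cand}(\mathcal K)$ takes at most $(70mL/\eta)^p$ convex problems. Some point $\hat\xi$ of the list satisfies $J(\hat\xi)\ge(1-\eta)\max_{\mathcal K}J$.*

*Proof.* The number of problems is at most $2m+(2mq+1)^p\le(70mL/\eta)^p$. If $\beta<-\sqrt{2L}$, a point stored in Step 1 has $J\ge\Psi(\beta)\ge1-e^{-L}\ge1-\eta$.

Otherwise, let $\xi^\circ$ maximize $J$ on $\mathcal K$, and put $\theta=\theta(\xi^\circ)$. Then $\theta_j\ge\beta$ for all $j$, and $J(\xi^\circ)\ge\Psi(\beta)$. For each $j$ with $\theta_j\le U$, select the tightest inequality of Step 2 that $\xi^\circ$ satisfies. By Lemma 6, some listed point $\hat\xi$ satisfies all the selected inequalities. Hence
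$$\theta_j(\hat\xi)\le\theta_j+R/q\quad\text{whenever }\theta_j\le U.$$
Set $\theta'_j=\theta_j(\hat\xi)$ for these $j$, and $\theta'_j=\theta_j$ for the others. Lemmas 4(ii) and 3(ii) give $P(\theta')\ge e^{-\eta/2}J(\xi^\circ)$. The other limits contribute at most $2m\Psi(U)$ to $P(\theta')$. By Lemma 4(i) and (1),
$$J(\hat\xi)\ge P(\theta')-2m\Psi(U)\ge(1-\eta/2-2me^{-L})J(\xi^\circ)\ge(1-\eta)J(\xi^\circ).\qquad\square$$

**Proposition 2.** *Suppose that one of the following holds:*

*(a) $\ell\ge1400L^2/\eta^2$.*

*(b) For some $s\in(0,1]$, we have $J^*\ge(64L/\eta)e^{16sL}J_0$ and $\ell\ge180L/(s\eta)$.*

*Then $\max_{\mathcal X_e}J\ge(1-\eta)J^*$ for some $e\in\mathcal E_\ell$.*

*Proof.* Let $(y_r,\alpha^*)$ be optimal. Fix $y_r$ and regard $J$ as a function of $\alpha$. Every $\alpha$ with $\|\alpha\|\le\|\alpha^*\|$ is feasible. The point $\alpha=0$ lies in every slice, so we may assume $J(0)<(1-\eta)J^*$.

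*Step 1: a point with a large gradient.* By continuity, there is a ball about $0$, of radius in $(0,\|\alpha^*\|]$, on which the maximum of $J$ equals
$$J^\circ=(1-\eta/2)J^*.$$
Rescale $\alpha$ so that this is the unit ball. The directions $e_j$ do not change. Let $\alpha^\circ$ be a maximizer on the ball, and put $g=\nabla J(\alpha^\circ)$ and $\bar J=1-J^\circ\ge\eta/2$.

The function $1-J$ is the Gaussian measure of a translated box, so it is log-concave by Prékopa's theorem [16]. Thus, for all $\alpha$,
$$1-J(\alpha)\le\bar J\exp\big(g^T(\alpha^\circ-\alpha)/\bar J\big).\tag{2}$$
Take $\alpha=0$ and use $\ln(1+t)\ge t/2$ on $[0,1]$. This gives
$$g^T\alpha^\circ\ge\bar J\ln\Big(1+\frac{\eta J^*}{2\bar J}\Big)\ge\frac{\eta J^*}4.$$
In particular $g\ne0$, and first-order optimality on the ball yields
$$\alpha^\circ=g/\gamma,\qquad\gamma:=\|g\|\ge\eta J^*/4.\tag{3}$$

*Step 2: decomposing the gradient.* Write $\theta_j(\alpha)=\theta_j^0-g_j^T\alpha$, where $g_j=\|g_j\|e_j$. Put $\theta_j=\theta_j(\alpha^\circ)$ and $f_j=\pi_j\varphi(\theta_j)$, with $\pi_j$ from Lemma 3. Then $g=\sum_jf_jg_j$. Let $\rho=\sum_jf_j\|g_j\|$.

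Define $\beta$ by $\Psi(\beta)=J^\circ$. Since $\Psi(-\beta)=\bar J\ge e^{-L}$, we have $\beta\ge-\sqrt{2L}$. Take $U$ and $R$ from Lemma 4. Everywhere on the ball, $\Psi(\theta_j(\alpha))\le J(\alpha)\le\Psi(\beta)$. Therefore $\theta_j^0-\|g_j\|\ge\beta$, and in particular $\theta_j\ge\beta$ and $\theta_j^0\ge\beta$. It follows that
$$0\le\rho-\gamma=\sum_jf_j\big(\|g_j\|-g_j^T\alpha^\circ\big)\le\Delta:=\sum_jf_j(\theta_j-\beta).$$
By Lemma 4(iii), Lemma 4(i), and (1), every set $\mathcal B$ of limits satisfies
$$\sum_{j\in\mathcal B}f_j(\theta_j-\beta)\le8L\sum_{j\in\mathcal B,\ \theta_j\le U}\pi_j\Psi(\theta_j)+\frac{\eta J^*}8.\tag{4}$$
Let $\mathcal B$ contain all limits, and apply Lemma 3(i) with $\theta'=\theta$. This gives $\Delta\le9LJ^*$. Lemma 5 now provides $e\in\mathcal E_\ell$ and $\hat\alpha\in\operatorname{span}(e)$ with $\|\hat\alpha\|\le1$ and
$$g^T(\alpha^\circ-\hat\alpha)\le\frac{9LJ^*}{\ell}\Big(2+\frac\Delta\gamma\Big).\tag{5}$$

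*Step 3: the right side of (5) is at most $\eta J^*/4$.* In case (a), (3) gives $2+\Delta/\gamma\le38L/\eta$. The claim follows because $9\cdot38/1400<1/4$.

In case (b), consider the limits that the attack moves only a little,
$$\mathcal B=\{j:\theta_j^0-\theta_j<s(\theta_j-\beta)\}.$$
Let $\Delta_{\mathcal B}$ be the left side of (4). If $j\in\mathcal B$ and $\theta_j\le U$, then $\max\{\theta_j,\theta_j^0\}\le\theta_j+sR$. Lemma 4(ii) and Lemma 3(i), with $\theta'=\theta^0$, give
$$\sum_{j\in\mathcal B,\ \theta_j\le U}\pi_j\Psi(\theta_j)\le e^{16sL}P(\theta^0)\le e^{16sL}J_0\le\frac{\eta J^*}{64L}.$$
By (4) and (3), $\Delta_{\mathcal B}\le\eta J^*/4\le\gamma$. Using $\theta_j^0\ge\beta$ for $j\in\mathcal B$, we obtain
$$\gamma=\sum_jf_j(\theta_j^0-\theta_j)\ge s(\Delta-\Delta_{\mathcal B})-\Delta_{\mathcal B}\ge s\Delta-2\gamma .$$
Thus $2+\Delta/\gamma\le5/s$, and the claim follows because $45/180=1/4$.

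*Step 4: conclusion.* Apply (2) at $\hat\alpha$, and use $e^t\le1+2t$ on $[0,1]$. We get $1-J(\hat\alpha)\le\bar J+\eta J^*/2$, that is, $J(\hat\alpha)\ge(1-\eta)J^*$. $\square$

The two propositions lead to the following algorithm.

> **Algorithm 1** (joint violation probability)
>
> *Input:* the model, the attack strategy, $\eta$, and $\ell$.
>
> 1. Compute $\mathcal X$ and the directions $e_j$.
> 2. For every $e\in\mathcal E_\ell$, build $\mathrm{Cand}(\mathcal X_e)$ with $p=n_{y_r}+1$.
> 3. Evaluate $J$ at all listed points. Return the best point and its value $J'$.

**Theorem 1.** *Let Assumptions 1 and 2 hold. Algorithm 1 solves at most*
$$(2m)^\ell\,(70mL/\eta)^{n_{y_r}+1}$$
*convex problems, each in at most $n_{y_r}+1$ variables. If condition (a) or (b) of Proposition 2 holds, then*
$$(1-\eta)^2J^*\le J'\le J^*.\tag{6}$$
*At every level, $J'\ge I_1^*$. If $m=1$, then $J'=J^*$.*

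*Proof.* All listed points are feasible, so $J'\le J^*$. The count and the lower bound in (6) follow from Propositions 1 and 2.

For the last two claims, let $j=(i,+)$. Projecting $\alpha$ onto $\operatorname{span}(e_j)$ preserves feasibility and $\mu_i$. So the slice of $e=\ell e_j$ contains a maximizer of $\mu_i$ over $\mathcal X$, and Step 1 of the list construction stores one. The set $\mathcal X$ is symmetric, and $\mathbb P(|z_i|\ge1)$ increases with $|\mu_i|$. The stored point therefore maximizes $\mathbb P(|z_i|\ge1)$. Hence $J'\ge I_1^*$. If $m=1$, then $J^*=I_1^*$. $\square$

Applying the case $m=1$ to each entry of $z_{1:N}$ gives back the exact computation of [1, Theorem 1].

**Corollary 1.** *Fix $\eta$ and $n_{y_r}$. Then (6) is achieved with $m^{O(\log^2m)}$ convex problems. For fixed $c\in(0,1]$, it is achieved with $m^{O(\log m)}$ convex problems on all instances with $J^*\ge m^cJ_0$.*

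*Proof.* The first claim is case (a). For the second, take $s=c/64$, so that $e^{16sL}=(128m/\eta)^{c/2}$. The first inequality in (b) then holds once $m$ exceeds a constant that depends only on $c$ and $\eta$. For smaller $m$, use (a). $\square$

**Remark 1.** One need not know $J^*$ to use (b). A run at level $\ell\ge180L/(s\eta)$ always certifies
$$J'\le J^*\le\max\{(1-\eta)^{-2}J',\ (64L/\eta)e^{16sL}J_0\}.$$

**Remark 2.** The evaluations of $J$ can be replaced by the sampling method in [17]. Draw $j$ with probability proportional to $\Psi(\theta_j)$, and draw $\zeta$ conditioned on $\zeta_j\ge\theta_j$. Output $\sum_l\Psi(\theta_l)$ divided by the number of violated limits. This estimate has mean $J$ and lies in $[0,2mJ]$. Suppose there are $M$ listed points. By the Chernoff bound, $O(m\eta^{-2}\log(2M))$ samples per point give all their values within a factor $1\pm\eta$, with probability at least $0.99$.

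### C. Solving Problem 2

Let $\mu^*=\max_{\mathcal X}\|\mu\|_\infty$. This is the lower bound of [1, Theorem 2]. It is obtained from $m$ convex problems, and $\mu^*\le I_2^*$ by Jensen's inequality.

Take $\ell=\lceil\eta^{-2}\rceil$ and consider the inequalities
$$\pm\mu_i(\xi)\ge(1-t\eta)\mu^*,\qquad i=1,\dots,m,\quad t=1,\dots,\lceil2/\eta\rceil.\tag{7}$$
For every $e\in\mathcal E_\ell$ and every family of at most $n_{y_r}+1$ of these inequalities, store the minimum-norm solution in $\mathcal X_e$, if there is one. Let $I_2'$ be the largest value of $I_2$ at a stored point.

**Theorem 2.** *Let Assumptions 1 and 2 hold. This procedure solves at most $m+(2m)^{\lceil\eta^{-2}\rceil}(7m/\eta)^{n_{y_r}+1}$ convex problems, and*
$$(1-2\eta)I_2^*\le I_2'\le I_2^*.$$

*Proof.* The count follows from $2m\lceil2/\eta\rceil+1\le7m/\eta$. As a function of $\mu$, the metric $I_2$ is smooth, convex, and $1$-Lipschitz in the infinity norm. Its gradient in $\mu$ therefore has $1$-norm at most one.

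We first find a point $\xi$ in some slice with $I_2(\xi)\ge I_2^*-\eta\mu^*$. Let $(y_r,\alpha^*)$ be optimal. If $\alpha^*=0$, we take this point. Otherwise, rescale $\alpha$ so that $\|\alpha^*\|=1$. Every $(0,\alpha)$ with $\|\alpha\|\le1$ is then feasible, so each row of $T_\alpha$ has norm at most $\mu^*$. Hence
$$g=\nabla_\alpha I_2(y_r,\alpha^*)=\sum_j\omega_je_j,\qquad\omega_j\ge0,\qquad\rho=\sum_j\omega_j\le\mu^*.$$
If $g=0$, convexity shows that $\xi=(y_r,0)$ is optimal. If $g\neq0$, optimality gives $\alpha^*=g/\|g\|$. Lemma 5 and convexity then give $\xi=(y_r,\hat\alpha)$ with
$$I_2^*-I_2(\xi)\le\min\{\gamma,\rho^2/(\ell\gamma)\}\le\rho/\sqrt\ell\le\eta\mu^*.$$

Next, for each $i$ and each sign, select the tightest inequality in (7) that $\xi$ satisfies. By Lemma 6, a stored point $\hat\xi$ satisfies all of them. Thus $\|\mu(\hat\xi)-\mu(\xi)\|_\infty\le\eta\mu^*$, and
$$I_2(\hat\xi)\ge I_2^*-2\eta\mu^*\ge(1-2\eta)I_2^*.\qquad\square$$

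Plain sampling evaluates $I_2$ to relative accuracy. Indeed, by Gaussian concentration, $\|z\|_\infty$ is sub-Gaussian about its mean with parameter $\max_i\sigma_i\le\sqrt{\pi/2}\,I_2$.

### D. A Lower Bound for Problem 1

We now show that Problem 1 is unlikely to have a polynomial scheme. The randomized Exponential Time Hypothesis (ETH) says that no bounded-error randomized algorithm decides the satisfiability of 3-CNF formulas of size $n_0$ in time $2^{o(n_0)}$. The size may be taken as the number of variables plus clauses [18].

We use Dinur's PCP theorem [19], combined with the linear-size regularization of [20], [21].

*There are constants $\delta\in(0,1)$ and $D$, and a polynomial-time reduction with the following properties. It maps a 3-CNF formula of size $n_0$ to one with $n$ variables, where $n_0\le n\le n_0(\log n_0)^{O(1)}$. Each new clause has three distinct variables, and each variable occurs in exactly $D$ clauses. If the input is satisfiable, so is the output. Otherwise, every assignment violates at least a fraction $\delta$ of the output clauses.*

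The next lemma turns a family of Gaussian vectors into a control system.

**Lemma 7.** *For any matrix $T$ with $m$ rows and any $m\times m$ matrix $\Sigma\succ0$, there is a system with $N=1$, $n_{y_r}=1$, and an FDI attack on actuators that satisfies Assumptions 1 and 2 and has the following property. The laws of $z=z(1)$ under feasible attacks are exactly $\mathcal N(T\alpha,\Sigma)$ with $\|\alpha\|\le1$, and the unattacked law is $\mathcal N(0,\Sigma)$. For rational $T$ and $\Sigma$, the system is rational and computable in polynomial time.*

**Theorem 3.** *Assume the randomized ETH, and let $\kappa\in(0,1)$. No bounded-error randomized algorithm distinguishes $J^*\ge0.99$ from $J^*\le0.01$ in time $S^{O((\log S)^{1-\kappa})}$, where $S$ is the bit length of the instance. This holds even for FDI attacks on actuators with $N=1$, $n_{y_r}=1$, $S=m^{O(1)}$, and $J^*\ge mJ_0$.*

*Proof.* Take an output of the reduction, with $n$ variables and $n_c=Dn/3$ clauses. Let $G$ be a large integer that depends only on $\delta$, and put $V=G^2/4$. All $o(1)$ terms refer to $n\to\infty$ and are uniform over attacks.

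*Step 1: construction.* For a clause $c$, let $\mathcal A_c\subset\{0,\pm1\}^n$ consist of the seven vectors that are supported on its variables and encode its satisfying assignments. Split the clauses into $n_g=\lceil G\sqrt n/3\rceil$ groups, each of size $q$ or $q+1$, where $q=\lfloor n_c/n_g\rfloor$. Let $\mathcal T$ be the set of tuples $\mathbf c=(c_1,\dots,c_{n_g})$ with one clause from each group.

There is one critical state for each $\mathbf c\in\mathcal T$ and each $\mathbf s=(s_1,\dots,s_{n_g})$ with $s_l\in\mathcal A_{c_l}$. Thus $m=7^{n_g}|\mathcal T|$ and
$$\ln m=(1+o(1))\ln|\mathcal T|=\Theta(\sqrt n\ln n).$$
By bisection, find a rational $b>0$ of polynomial bit length with
$$\big|\ln(|\mathcal T|\Psi(b))+(1-\delta/6)V\big|\le1.\tag{8}$$
Then $b^2=(2+o(1))\ln m$. Use Lemma 7 to realize
$$z_{\mathbf c,\mathbf s}=\frac1{3b}\Big(2b\alpha_0+\sum_ls_l^T\alpha_1+\chi_{\mathbf c}+\frac{\chi'_{\mathbf c,\mathbf s}}m\Big),\qquad\alpha_0^2+\|\alpha_1\|^2\le1.$$
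Here $\alpha_1\in\mathbb R^n$, and all the $\chi$ and $\chi'$ are independent standard normal variables. The last term only serves to make the covariance positive definite. By Chebyshev's inequality, the event $\Omega$ that all $|\chi'_{\mathbf c,\mathbf s}|/m\le1/b$ has probability at least $1-b^2/m=1-o(1)$.

The attack $(\alpha_0,\alpha_1)=(1,0)$ shows that $J^*\ge\Psi(b)=m^{-1+o(1)}$. Also, $J_0\le2m\Psi(3b/\sqrt2)\le m^{-7/2+o(1)}$. Hence $J^*\ge mJ_0$ for large $n$.

*Step 2: satisfiable formulas.* Let $\bar x\in\{\pm1\}^n$ be a satisfying assignment. Choose
$$\alpha_1=\frac{G\bar x}{2b\sqrt n},\qquad\alpha_0=\sqrt{1-V/b^2}.$$
Then $2b\alpha_0=2b-(V+o(1))/b$. For each $\mathbf c$, the tuple $\mathbf s$ that agrees with $\bar x$ has $\sum_ls_l^T\alpha_1\ge2V/b$. So, on $\Omega$ and for large $n$, a violation occurs if $\chi_{\mathbf c}\ge b-(V-2)/b$ for some $\mathbf c$.

For $0\le t\le b$ we have $\Psi(b-t)\ge\Psi(b)e^{t(b-t)}$. With (8), this gives $|\mathcal T|\Psi(b-(V-2)/b)\ge e^{\delta V/6-4}$ for large $n$. By independence,
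$$J^*\ge1-\exp(-e^{\delta V/6-4})-o(1).\tag{9}$$

*Step 3: two estimates for unsatisfiable formulas.* Fix a feasible attack. Put $\bar\alpha=b\alpha_1$ and $h_c=\max_{s\in\mathcal A_c}s^T\bar\alpha$. The set $\mathcal A_c$ contains two opposite vectors, so $h_c\ge0$. We claim that
$$\sum_ch_c^2\le3D\|\bar\alpha\|^2,\qquad\sum_ch_c\le(1-\delta/3)D\sqrt n\,\|\bar\alpha\|.\tag{10}$$
The first bound follows from Cauchy–Schwarz within each clause.

For the second, let $s_c$ attain $h_c$, put $\nu=\sum_cs_c$, and let $\bar x\in\{\pm1\}^n$ be a sign vector of $\nu$. We always have $\bar x^Ts_c\le3$, and $\bar x^Ts_c\le1$ if $\bar x$ violates $c$. Since $\|\nu\|_\infty\le D$,
$$\|\nu\|^2\le D\,\bar x^T\nu\le D(3-2\delta)n_c=(1-2\delta/3)D^2n.$$
As $\sum_ch_c=\nu^T\bar\alpha$, this proves (10).

We also need that, for any group $\mathcal G$ and any numbers $t_c\ge0$,
$$\ln\Big(\frac1{|\mathcal G|}\sum_{c\in\mathcal G}e^{t_c}\Big)\le\frac1q\sum_{c\in\mathcal G}t_c+\frac2{\ln q}\sum_{c\in\mathcal G}t_c^2.\tag{11}$$
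If $\max t_c\ge\frac12\ln q$, the left side is at most $\max t_c\le2\max t_c^2/\ln q$. Otherwise $e^{t_c}\le1+t_c+\sqrt q\,t_c^2/2$, and (11) follows from $\ln(1+t)\le t$ and $1/(2\sqrt q)\le2/\ln q$.

*Step 4: the violation probability for unsatisfiable formulas.* Feasibility gives $2b\alpha_0\le2b-\|\bar\alpha\|^2/b$. On $\Omega$, the event $z_{\mathbf c,\mathbf s}\ge1$ therefore implies
$$\chi_{\mathbf c}\ge b-\frac1b\Big(\sum_lh_{c_l}-\|\bar\alpha\|^2+1\Big).$$
This condition does not involve $\mathbf s$. Since $\ln\Psi$ is concave, $\Psi(b-t/b)\le\Psi(b)e^{\tau t}$ for all real $t$, where $\tau=\lambda(b)/b=1+o(1)$. By a union bound over $\mathbf c$, the probability that $\Omega$ holds and an upper limit is violated is at most
$$|\mathcal T|\Psi(b)\,e^{\tau}\,e^{-\tau\|\bar\alpha\|^2}\prod_{\mathcal G}\Big(\frac1{|\mathcal G|}\sum_{c\in\mathcal G}e^{\tau h_c}\Big).\tag{12}$$
Note that $D\sqrt n/q=G+o(1)$. By (10) and (11), the logarithm of $e^{-\tau\|\bar\alpha\|^2}$ times the product is at most
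$$(1+o(1))(1-\delta/3)G\|\bar\alpha\|-(1-o(1))\|\bar\alpha\|^2\le(1-\delta/3)V+o(1).$$
By (8), the quantity (12) is at most $e^{3-\delta V/6}$ for large $n$. Changing the signs of the attack and of the noise gives the same bound for the lower limits. Thus
$$J^*\le2e^{3-\delta V/6}+o(1).\tag{13}$$

*Step 5: conclusion.* For large $G$ and $n$, the bounds (9) and (13) give $J^*\ge0.99$ and $J^*\le0.01$, respectively. The instance is built in time $m^{O(1)}$. An algorithm as in the statement would therefore decide the original formula in time
$$\exp\big(O((\sqrt n\ln n)^{2-\kappa})\big)=2^{o(n_0)},$$
contrary to the randomized ETH. $\square$

## V. Consequences for the Attack Strategies

### A. DoS, Rerouting, and Sign Alternation Attacks

These strategies act through $\Lambda_y$ and $\Lambda_u$ alone, so $a=0$ and $n_\alpha=0$. Proposition 1 applies directly to $\mathcal K=\mathcal X$. It gives $J^*$ within a factor $1-\eta$ from $(70mL/\eta)^{n_{y_r}}$ convex problems. For fixed $n_{y_r}$, this is polynomial in both $m$ and $1/\eta$.

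### B. Bias Injection and Replay Attacks

In the models of these attacks in [1], the signal $a(k)$ is constant, so $n_\alpha\le n_a$. Proposition 1 gives the same accuracy from $(70mL/\eta)^{n_{y_r}+n_a}$ problems. This is again polynomial if $n_{y_r}$ and $n_a$ are fixed.

### C. FDI Attacks

Here $n_\alpha$ can grow with the horizon, and Proposition 2 is needed. Since $H=0$, each slice is the product of a parallelepiped and a segment. The convex function $-\ln(1-J)$ attains its maximum on such a set at a vertex. So, under (a) or (b), one of at most $2^{n_{y_r}+1}(2m)^\ell$ explicit attacks achieves $(1-\eta)J^*$, and no convex problem has to be solved. If FDI is combined with DoS, then $H$ may be nonzero, and Algorithm 1 applies as stated.

## VI. Illustrative Example

The following example shows that single-state attacks can miss an almost certain violation. It also shows that Algorithm 1 needs a level of order $\log^2m$ in general.

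Let $b$ be large and $m=\lceil e^{-12}/\Psi(b)\rceil$, so that $b^2=(2+o(1))\ln m$. Use Lemma 7 to realize
$$z_i=\frac1b\Big(\frac{24}b\alpha_0+\frac b4\alpha_i+\chi_i\Big),\quad i=1,\dots,m,\qquad\sum_{i=0}^m\alpha_i^2\le1,$$
with independent standard normal $\chi_i$. Every feasible attack has $|\mu_i|\le1/2$, so $I_1^*\le2\Psi(b/2)\to0$. On the other hand, the attack $\alpha_0=1$ gives
$$J^*\ge1-\exp\big(-m\Psi(b-24/b)\big)\ge1-\exp\big(-e^{12-o(1)}\big)\ge0.99.$$

Now consider a slice of level $\ell\le b^4/384^2$. By the last paragraph of the proof of Lemma 7, its points are linear combinations of at most $\ell$ rows of $T$. So at most $\ell$ of $\alpha_1,\dots,\alpha_m$ are nonzero, and
$$|\alpha_0|=\frac{96}{b^2}\Big|\sum_{i\ge1}\alpha_i\Big|\le\frac{96\sqrt\ell}{b^2}\le\frac14.$$
Throughout the slice, for large $b$,
$$J\le2\ell\,\Psi(b/2)+2m\Psi(b-6/b)\le2e^{-6}+o(1)\le0.01.$$
The attacks computed in [1] lie in slices of level one, so this bound applies to all of them. The ratio $J^*/J_0$ stays bounded in this example, which is why condition (b) does not help.

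## VII. Conclusion and Future Work

We extended impact estimation for linear Gaussian systems from marginal violation probabilities to the probability of any violation over the horizon. For fixed accuracy and reference dimension, quasi-polynomially many convex problems suffice. When the attack raises the probability by a power of $m$, the exponent is nearly optimal under the randomized ETH. For the expected infinity norm, polynomially many problems suffice.

Three questions are left open. Firstly, for attacks with a small gain $J^*/J_0$, the exponent $\log^2m$ is necessary for Algorithm 1, but our lower bound for arbitrary algorithms reaches only $(\log m)^{1-\kappa}$. Secondly, our constants are large, so a practical implementation would have to prune the enumeration. Thirdly, the injected signal $a$ is deterministic here, as in [1], and feedback attacks are not covered.

## Appendix: Proofs of the Lemmas

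*Proof of Lemma 2.* Split $T_R=[T_{Ra}\ \ T_{Ry}]$ according to $d=(a_{0:N},y_r)$. Choose a matrix $E$ with columns in $\operatorname{null}(F_a)$ such that the columns of $O=T_{Ra}E$ form an orthonormal basis of $T_{Ra}\operatorname{null}(F_a)$. Put
$$H=(I-OO^T)T_{Ry},\qquad d(y_r,\alpha)=\big(E(\alpha-O^TT_{Ry}y_r),\ y_r\big).$$
Then $T_Rd(y_r,\alpha)=O\alpha+Hy_r$, and the two terms are orthogonal. So $d(\cdot)$ maps $\mathcal X$ into $\mathcal C$. The relevant rows of $T_Zd(y_r,\alpha)$ define $T_y$ and $T_\alpha$.

Conversely, let $d$ satisfy $F_aa_{0:N}=0$, and put $\alpha=O^TT_Rd$. Then $d$ and $d(y_r,\alpha)$ have the same reference and the same image under $T_R$. By Assumption 2, they have the same image under $T_Z$. Hence every feasible mean is attained on $\mathcal X$, and $\alpha=0$ minimizes $\|T_Rd\|$ for a given $y_r$.

For FDI and bias injection, $a=0$ gives the unattacked loop. Its residual has mean zero for every $y_r$, so $T_{Ry}=0$. This proves the last claim. $\square$

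*Proof of Lemma 3.* Write $\zeta_l=\varrho_{lj}\zeta_j+\zeta_{lj}$, where the vector $(\zeta_{lj})_l$ is independent of $\zeta_j$. Since $\Sigma_Z\succ0$, we have $\varrho_{lj}<1$ for $l\ne j$. Define
$$\Omega_j=\{\varrho_{lj}\theta_j+\zeta_{lj}\le\theta_l\text{ for all }l\ne j\},\qquad\pi_j=\mathbb P(\Omega_j).$$
On $\Theta$, the function $1-P$ is the integral of a smooth density over a box with nonempty interior. Its derivative in $\theta_j$ is the integral over the corresponding face, which equals $\varphi(\theta_j)\pi_j$ and is continuous in $\theta$.

On the event $\Omega_j\cap\{\zeta_j>\theta_j\}$, every $l\ne j$ satisfies
$$\zeta_l-\theta_l\le\varrho_{lj}(\zeta_j-\theta_j)<\zeta_j-\theta_j.$$
So $j$ is the unique maximizer of $\zeta_l-\theta_l$, and these events are disjoint. The smaller events $\Omega_j\cap\{\zeta_j>\max\{\theta_j,\theta'_j\}\}$ have probabilities $\pi_j\Psi(\max\{\theta_j,\theta_j'\})$. Each is contained in the event that defines $P(\theta')$. This proves (i).

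For (ii), define $\theta(\tau)$ by $\Psi(\theta_j(\tau))=e^{-\tau}\Psi(\theta_j)$ for $\tau\ge0$. The coordinates increase, so the path stays in $\Theta$. Along it, $\varphi(\theta_j)\dot\theta_j=\Psi(\theta_j)$. Applying (i) at $\theta(\tau)$ gives
$$\frac{d}{d\tau}P(\theta(\tau))=-\sum_j\pi_j(\tau)\Psi(\theta_j(\tau))\ge-P(\theta(\tau)).$$
Thus $P(\theta(t))\ge e^{-t}P(\theta)$. Finally, $\theta'\le\theta(t)$ in every coordinate, so $P(\theta')\ge P(\theta(t))$. $\square$

*Proof of Lemma 4.* If $\beta\ge0$, then $R\le U$ and $UR=2LU/(U+\beta)\in[L,2L]$. If $\beta<0$, then $U^2=2L$ and $U\le R\le2U$. In both cases,
$$U\ge1,\qquad R\le2U,\qquad1\le UR\le4L.$$

For (i), integrate $\lambda(t)\ge t$ from $\max\{\beta,0\}$ to $U$, and use $\Psi(\max\{\beta,0\})\le\Psi(\beta)$.

For (ii), we have
$$\ln\frac{\Psi(t)}{\Psi(t+sR)}\le sR\,\lambda(3U)\le4sUR\le16sL.$$

For (iii), if $\beta\le t\le U$, then $\lambda(t)(t-\beta)\le2UR\le8L$. For $t\ge U$, the derivative of $\varphi(t)(t-\beta)$ is $\varphi(t)(1-t(t-\beta))\le0$. So the bound at $t=U$ also holds beyond it. $\square$

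*Proof of Lemma 5.* Draw $j_1,\dots,j_\ell$ independently with probabilities $\omega_j/\rho$. Put $e=\sum_le_{j_l}$ and $\hat g=\rho e/\ell$. Then $\mathbb E\hat g=g$ and $\mathbb E\|\hat g-g\|^2\le(\rho^2-\gamma^2)/\ell$. Fix an outcome that satisfies this bound. Since $\hat\alpha$ is an orthogonal projection,
$$g^T(\alpha-\hat\alpha)=\gamma\|\alpha-\hat\alpha\|^2\le\gamma\min\{1,\|\alpha-\hat g/\gamma\|^2\}=\min\{\gamma,\|g-\hat g\|^2/\gamma\}.\qquad\square$$

*Proof of Lemma 6.* Let $\hat\xi$ be the minimum-norm solution, and work inside the given subspace. The convex set $\mathcal K'=\{\xi\in\mathcal K:\|\xi\|<\|\hat\xi\|\}$ and the solution sets of the inequalities have no common point. By Helly's theorem, at most $p+1$ of these sets already have no common point. One of them is $\mathcal K'$, because all the others contain $\hat\xi$. Thus $\hat\xi$ has minimum norm in $\mathcal K$ subject to the remaining inequalities, of which there are at most $p$. That minimizer is unique. $\square$

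*Proof of Lemma 7.* Let $\Pi$ be the orthogonal projector onto $\operatorname{null}(T^T)$. Put $W=TT^T+\Pi\succ0$ and $c_w=1+\operatorname{tr}(W^{-1}\Sigma)$. Choose
$$A=0,\quad B=[T\ \ I],\quad C=Q_z=I,\quad L_{\hat x}=0,\quad L_{y_r}=0,\quad Q_{y_r}=1,$$
$$\Sigma_v=\Sigma,\qquad\Sigma_w=c_wW-\Sigma\succ0,\qquad\epsilon=1/(4c_w).$$
The attacker injects data into the actuators that correspond to the columns of $T$. The plant is controllable and observable, and the loop is stable. Moreover $K=0$, $\hat x=0$, and $\Sigma_r=c_wW$.

We have $z(1)=Ta(0)+v(0)$ and $\Sigma_R=I$. The residual means are $0$ at time $0$ and $\Sigma_r^{-1/2}Ta(0)$ at time $1$, so Assumption 2 holds. The matrix $\Pi'=T^TW^{-1}T$ is the orthogonal projector onto the row space of $T$. The divergence equals $\|\Pi'a(0)\|^2/(2c_w)$, so the stealthiness constraint is $\|\Pi'a(0)\|\le1$. Since $T\Pi'=T$, the feasible laws are as claimed. All the data are obtained from $T$ and $\Sigma$ by rational linear algebra.

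The same formula for the divergence shows that, up to an isometry and a scalar, the coordinate $\alpha$ of Lemma 2 is $\Pi'a(0)$. Under this identification, the directions $e_j$ are the signed, normalized rows of $T$. $\square$
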